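# Coding With Increased Partial Side Information: One Code and One Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an encoder and a decoder observe the two components of an i.i.d. sequence of side information pairs, and let a link of rate $R'$ describe one component to the other terminal. For finite alphabets and memoryless channels and sources, Shirazi, Basher and Permuter gave the capacity in two such channel models, a lower bound and two upper bounds in a third, and the rate-distortion function in three dual source models. We give a short, self-contained proof of these results for every $R'\ge0$. All six achievability statements follow from one code and one inequality, with no typical sets. All the converses follow from one choice of auxiliary variables and one telescoping sum. We also rederive the geometric programming dual of the Wyner-Ziv problem in a few lines. The gap between the bounds in the third channel model is not closed here.

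**Index Terms.** Channel capacity, duality, exponential races, Gelfand-Pinsker coding, partial side information, rate-distortion, Wyner-Ziv coding.

## I. Introduction

This paper simplifies the proof of the capacity theorem of Shirazi, Basher and Permuter [1, Theorem 1] and of its source coding dual [1, Theorem 2]. As in [1], the encoder's side information $S_1$ is called the ESI and the decoder's side information $S_2$ is called the DSI. A terminal has *increased* side information if it also receives a rate-limited description of the other terminal's. All alphabets are finite.

For an example, suppose that a transmitter knows one of two interfering signals, and that the receiver knows the other and can report on it over a slow link. The system must compress a state and also communicate in the presence of a state. We carry out both tasks by the same operation: one terminal searches a random table, and the other searches a single column of it.

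### A. Channel capacity with state information

Shannon [2] solved the problem with causal state at the encoder, and Gelfand and Pinsker [3] solved the noncausal one. Steinberg [4] added a rate-limited description of the state for the decoder. Theorem 1 of [1] treats three cases. The first is deduced there from Steinberg's theorem. The other two are proved by two typicality-based codes and three converse arguments.

### B. Rate-distortion with side information

The corresponding source coding results are due to Wyner and Ziv [5], to Weissman and El Gamal [6] for causal side information, and to Kaspi [7] for two-way communication. Theorem 2 of [1] deduces one case from Kaspi's theorem, and uses two more codes and two more converses for the others. None of the coding theorems in [1]–[7] is assumed below.

### C. Duality and earlier short proofs

The duality of the formulas is described in [8] and [1]. The shortest achievability proofs we know for the Gelfand-Pinsker and Wyner-Ziv theorems are those of Li and Anantharam [9], which build on [10]. Our two searches are their encoder and decoder, written for finite alphabets. Lemma 2 below is a form of their Poisson matching lemma, and its proof is the computation of Angel and Spinka [11, Section 2.2]. Liu and Li [12] extend the method to a general achievability theorem for acyclic networks.

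The analysis in [9] and [12] bounds decoding errors conditionally on the encoders' choices. We instead fix an entire error-free run in advance and bound its probability from below, in the spirit of Yassaee, Aref and Gohari [13]. That probability is a product. We therefore need no conditional matching lemma, no refinement lemma and no genie-aided system, even when one layer of the code is decoded from an output that depends on the other.

In the converse, we use the telescoping form of the Csiszár sum identity, as advocated by Kramer [14]. Our auxiliary variables are of the kind used in [4], and appear in two of the converses of [1]. The observation here is that this one choice serves for every case.

### D. Organization and main contributions

The contributions are 1) a notation in which the six problems have one objective and one link constraint, 2) a single achievability proof and a single converse, which also replace the appeals to Steinberg and Kaspi, and 3) a derivation of both upper bounds for the unresolved channel model from the same random variables. The theorems themselves are those of [1].

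Section II defines the problems and Section III states the results. Section IV treats the geometric program, and Section V records what remains open. The proofs are in Appendices A–D.

## II. Problem Setting and Definitions

**Notations.** We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$. Bold letters are $n$-sequences, and $p$ applied to sequences is the product law. The symbol $\emptyset$ denotes a constant random variable. For $R,R'\ge0$, put $L=\lfloor2^{nR}\rfloor$ and $L'=\lfloor2^{nR'}\rfloor$.

In every problem the link carries an index $T=f_v(S^n)\in\{1,\dots,L'\}$, which both terminals know from the start. Here $S=S_1$ in Cases 1 and $1_C$, and $S=S_2$ in Cases 2 and $2_C$.

### A. Channel coding with state information

**Definition 1.** The states $(S_{1,i},S_{2,i})$ are i.i.d. $\sim p(s_1,s_2)$. The message $W$ is uniform on $\{1,\dots,L\}$ and independent of them. The encoder sends

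- $X^n=f(W,T,S_1^n)$ in Cases 1 and 2;
- $X_i=f_i(W,T,S_1^i)$ in Case $2_C$.

Given the message, the states and the past outputs, $Y_i$ has law $p(y|X_i,S_{1,i},S_{2,i})$. The decoder outputs $\hat W=g(T,Y^n,S_2^n)$. The *capacity* is the supremum of the rates $R$ for which some sequence of codes has $P_e=\Pr\{\hat W\ne W\}\to0$.

### B. Source coding with side information

**Definition 2.** The triples $(X_i,S_{1,i},S_{2,i})$ are i.i.d. $\sim p(x,s_1,s_2)$, and $0\le d(x,\hat x)\le d_{\max}<\infty$. The encoder sends $W=f(T,X^n,S_1^n)\in\{1,\dots,L\}$. The decoder outputs

- $\hat X^n=g(W,T,S_2^n)$ in Cases 1 and 2;
- $\hat X_i=g_i(W,T,S_2^i)$ in Case $1_C$.

The *rate-distortion function* is the infimum of the rates $R$ for which, for every $\epsilon>0$, some code has $\frac1n\sum_i\mathbb E\,d(X_i,\hat X_i)\le D+\epsilon$.

## III. Main Results

### A. Channel coding

**Theorem 1** ([1, Theorem 1]). For the channels of Definition 1 and every $R'\ge0$, the following hold.

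*Case 1:*
$$C_1=\max_{\substack{p(v|s_1)\,p(u|s_1,v)\,p(x|u,s_1,v)\\ I(V;S_1)-I(V;Y,S_2)\le R'}} I(U;Y,S_2|V)-I(U;S_1|V).$$

*Case 2:* $C_2^{lb}\le C_2\le\min\{C_2^{ub1},C_2^{ub2}\}$. Each bound is the maximum of $I(U;Y,S_2|V)-I(U;S_1|V)$ subject to $I(V;S_2|S_1)\le R'$, over the following laws:
$$\begin{aligned}
C_2^{lb}&:\quad p(v|s_2)\,p(u|s_1,v)\,p(x|u,s_1,v),\\
C_2^{ub1}&:\quad p(v|s_1,s_2)\,p(u|s_1,v)\,p(x|u,s_1,v),\\
C_2^{ub2}&:\quad p(v|s_2)\,p(u|s_1,s_2,v)\,p(x|u,s_1,v).
\end{aligned}$$

*Case $2_C$:*
$$C_{2C}=\max_{\substack{p(v|s_2)\,p(u|v)\,p(x|u,s_1,v)\\ I(V;S_2)\le R'}} I(U;Y,S_2|V).$$

### B. Source coding

**Theorem 2** ([1, Theorem 2]). For the sources of Definition 2 and every $R'\ge0$, the following hold. Each minimum is over $p(v|s)\,p(u|x,s_1,v)\,p(\hat x|u,s_2,v)$ with $\mathbb E\,d(X,\hat X)\le D$, where $S$ is the described state. An empty minimum is $\infty$.

$$\begin{aligned}
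\textit{Case 1:}&\quad R_1(D)=\min_{I(V;S_1|S_2)\le R'} I(U;X,S_1|V)-I(U;S_2|V),\\
\textit{Case }1_C\textit{:}&\quad R_{1C}(D)=\min_{I(V;S_1)\le R'} I(U;X,S_1|V),\\
\textit{Case 2:}&\quad R_2(D)=\min_{I(V;S_2)-I(V;X,S_1)\le R'} I(U;X,S_1|V)-I(U;S_2|V).
\end{aligned}$$

**Lemma 1.** Let $\Omega$ be the tuple of all variables other than $U$ and $V$, and let $m$ be the size of its alphabet. Every law on finite alphabets in Theorems 1 and 2 can be replaced by one of the same form with $|\mathcal V|\le m+2$ and $|\mathcal U|\le(m+1)(m+2)$. The replacement preserves the law of $\Omega$, the objective and the left side of the link constraint.

Thus the auxiliary variables have bounded cardinality, and the extrema are attained by compactness. We do not pursue the sharper sizes stated in separate lemmas of [1].

### C. Duality

In each problem, one terminal sees a whole block $Z^n$ before it acts, and the other sees a whole block $A^n$. Let $K$ be whichever of $Z$ and $A$ belongs to the receiver of the link.

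| Channel case | Source case | $Z$ (channel; source) | $A$ (channel; source) | $K$ |
|---|---|---|---|---|
| 1 | 2 | $(Y,S_2)$; $(X,S_1)$ | $S_1$; $S_2$ | $Z$ |
| 2 | 1 | $(Y,S_2)$; $(X,S_1)$ | $S_1$; $S_2$ | $A$ |
| $2_C$ | $1_C$ | $(Y,S_2)$; $(X,S_1)$ | $\emptyset$; $\emptyset$ | $A$ |

Define
$$J=I(U;Z|V)-I(U;A|V),\qquad \rho=I(V;S)-I(V;K),\qquad \Delta=I(V;Z)-I(V;A).$$
Call a law *admissible* if it has the form
$$\begin{aligned}
\text{channel:}&\quad p(s_1,s_2)\,p(v|s)\,p(u|a,v)\,p(x|u,s_1,v)\,p(y|x,s_1,s_2),\\
\text{source:}&\quad p(x,s_1,s_2)\,p(v|s)\,p(u|z,v)\,p(\hat x|u,s_2,v).
\end{aligned}\tag{1}$$
Each of $C_1,C_2^{lb},C_{2C}$ is the maximum of $J$ over admissible laws with $\rho\le R'$. Each of $R_1,R_{1C},R_2$ is the corresponding minimum under the distortion constraint.

We use two immediate facts. First, for an admissible law,
$$\Delta=-\rho\ \text{ if }K=Z,\qquad \Delta=\rho\ \text{ in source Cases }1,1_C,\qquad \Delta\ge\rho\ \text{ in channel Cases }2,2_C.\tag{2}$$
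Second, for any law, *merging* the auxiliaries, that is, replacing $(U,V)$ by $((U,V),\emptyset)$, changes $J$ to $J+\Delta$.

## IV. Geometric Programming

In this section and Appendix D, $(X,S)$ is a finite Wyner-Ziv pair with all $p(x)>0$. Logarithms are natural, and terms with $p(x,s)=0$ are omitted. Let $\theta$ range over the maps $\mathcal S\to\hat{\mathcal X}$. Following [15] and [1], write the Wyner-Ziv problem as
$$R_{WZ}(D)=\min\{I(\Theta;X|S):\ q(\theta|x),\ \mathbb E\,d(X,\Theta(S))\le D\}.\tag{3}$$
Chiang and Boyd [16] bounded it from below by a geometric program, and [1] gave the following exact one.

**Theorem 3** ([1, Theorem 3]). If (3) is feasible, then $R_{WZ}(D)$ is the supremum of $\sum_xp(x)\alpha_x-\gamma D$ over real $\alpha,y$ and $\gamma\ge0$ such that
$$\alpha_x+\sum_sp(s|x)\big[\log p(x|s)-\gamma d(x,\theta(s))-y_{x,s,\theta}\big]\le0\quad\forall x,\theta,\qquad \sum_xe^{y_{x,s,\theta}}\le1\quad\forall s,\theta.$$
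For fixed $\gamma$, the supremum over $(\alpha,y)$ is the Lagrange dual function of (3).

## V. Open Problems

It is conjectured in [1] that $C_2=C_2^{lb}$, and our argument does not decide this. The variable $V$ in our converse contains the past outputs and the future ESI, so it need not satisfy $V-S_2-S_1$. We also do not treat the models of [1] with links in both directions.

## Appendix A. Achievability for Theorems 1 and 2

A *table* is a finite array of independent $\mathrm{Exp}(1)$ variables $E_{b,\ell}$. Let $P$ be a pmf on its rows. The *full search* with $P$ returns the cell $(b,\ell)$ that minimizes $E_{b,\ell}/P(b)$. The *search of column $\ell$* returns the row that minimizes the same ratio within that column. Division by zero gives $\infty$, and ties for the minimum have probability zero.

**Lemma 2.** Let the table have $L$ columns, and let $P_1(b),P_2(b)>0$. With probability at least
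$$\Big(\frac{L}{P_1(b)}+\frac1{P_2(b)}\Big)^{-1},$$
the full search with $P_1$ returns $(b,\ell)$ and the search of column $\ell$ with $P_2$ returns $b$.

*Proof.* Given $E_{b,\ell}=\tau$, the event says that every other entry $E_{c,j}$ exceeds $\tau\lambda_{c,j}$, where
$$\lambda_{c,j}=\max\Big\{\frac{P_1(c)}{P_1(b)},\ \mathbf 1\{j=\ell\}\frac{P_2(c)}{P_2(b)}\Big\}.$$
Since $\lambda_{b,\ell}=1$, its probability is $\int_0^\infty e^{-\tau\sum\lambda_{c,j}}\,d\tau=1/\sum\lambda_{c,j}$, with the sum over all cells. Bound each maximum by the sum of its two terms. ∎

Fix an admissible law with $\rho<R'$; equality is treated at the end. Let $R<J$ for a channel. For a source, let $R>J$ and $\mathbb E\,d\le D$.

*Codebook generation.* Draw two independent tables. The first has rows $\mathcal V^n$ and $L'$ columns. The second has rows $\mathcal U^n$ and $L$ columns.

*Encoding and decoding.*

1. The holder of $\mathbf s$ makes a full search of the first table with $p(\cdot|\mathbf s)$, obtains $(\mathbf v,t)$ and sends $t$. The other terminal estimates $\mathbf v$ by searching column $t$ with $p(\cdot|\mathbf k)$. Each terminal then uses its own version of $\mathbf v$.
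2. The holder of $\mathbf z$ makes a full search of the second table with $p(\cdot|\mathbf z,\mathbf v)$. The holder of $\mathbf a$ searches column $w$ with $p(\cdot|\mathbf a,\mathbf v)$. Each obtains a version of $\mathbf u$.
   - For a channel, $w$ is the message. The encoder draws $x_i\sim p(x|u_i,s_{1,i},v_i)$, and the decoder declares the column found by its full search.
   - For a source, $w$ is the column found by the encoder's full search, which is sent. The decoder draws $\hat x_i\sim p(\hat x|u_i,s_{2,i},v_i)$.

A terminal makes its searches once its block is available. In the causal cases $K=A=\emptyset$, so causality is respected. We realize each draw, including each channel output, as a function of its arguments and a fresh noise variable.

*Analysis of the probability of error.* Fix indices $t,w$ and a tuple $\omega$ of $n$-sequences, one for each variable in (1), with $p(\omega)>0$. Consider four events, in which every sequence is the fixed one listed in $\omega$.

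- (i) The state and source sequences are those of $\omega$ and, for a channel, the message is $w$.
- (ii) The two searches in step 1 return $(\mathbf v,t)$ and $\mathbf v$.
- (iii) The two searches in step 2 return $(\mathbf u,w)$ and $\mathbf u$.
- (iv) The noise variables, applied to the arguments in $\omega$, produce $(\mathbf x,\mathbf y)$ for a channel, or $\hat{\mathbf x}$ for a source.

These events concern separate sources of randomness, so they are independent. If all four occur, following the steps in time order shows that the actual run is $(\omega,t,w)$ and that both terminals agree on $\mathbf v,\mathbf u,w$. Put
$$r_1=\frac{p(\mathbf v|\mathbf s)}{L'\,p(\mathbf v|\mathbf k)},\qquad r_2=\frac{L\,p(\mathbf u|\mathbf a,\mathbf v)}{p(\mathbf u|\mathbf z,\mathbf v)}.$$
Lemma 2 gives
$$\Pr(\text{ii})\ge\frac{p(\mathbf v|\mathbf s)}{L'(1+r_1)},\qquad \Pr(\text{iii})\ge\frac{p(\mathbf u|\mathbf a,\mathbf v)}{1+r_2}=\frac{p(\mathbf u|\mathbf z,\mathbf v)}{L(1+r_2^{-1})}.$$
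Multiply the four probabilities, compare with (1), and sum over the $LL'$ pairs $(t,w)$. The result is
$$\boxed{\ \Pr\{\text{the run is }\omega\text{ and the terminals agree}\}\ \ge\ \frac{p(\omega)}{(1+r_1)(1+r_2^{\pm1})}\ }\tag{4}$$
with exponent $+1$ for a channel and $-1$ for a source.

Under $p(\omega)$, the law of large numbers gives $\frac1n\log r_1\to\rho-R'$ and $\frac1n\log r_2\to R-J$. Hence $r_1$ and $r_2^{\pm1}$ tend to zero in probability, and the right side of (4) sums over $\omega$ to $1-\delta_n$ with $\delta_n\to0$.

For a channel, this gives $P_e\le\delta_n$. For a source, summing (4) against the nonnegative weight $d_{\max}-\frac1n\sum_id(x_i,\hat x_i)$ shows that the expected distortion is at most $D+\delta_nd_{\max}$. Some value of the tables and the terminals' noise does at least as well as the average. Fixing it gives a deterministic code.

*The boundary $\rho=R'$.* If $R'>0$, code only the first $\lfloor(1-\eta)n\rfloor$ letters. The link rate per coded letter then exceeds $\rho$. The loss in rate or distortion vanishes as $\eta\to0$.

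If $\rho=R'=0$, merge the auxiliaries and omit the first table, so that (4) holds with $r_1=0$. By (2), merging does not decrease $J$ for a channel and does not change it for a source. The merged law is admissible provided $V$ can be drawn from the encoder's variable, which is $A$ for a channel and $Z$ for a source. This is clear when $S=S_1$. When $S=S_2$, that variable is $K$, and $0=\rho=I(V;\Sigma|K)$, where $\Sigma$ is the tuple of state and source letters. ∎

## Appendix B. Converse for Theorems 1 and 2

Fix a code for any of the six problems, and set
$$V_i=(T,Z^{i-1},A_{i+1}^n).$$
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Take $U=W$ and $V=(Q,V_Q)$, and take all other single letters at time $Q$. Since $Q$ is part of $V$ and is independent of the state and source letters, it suffices to check each Markov chain below for fixed $i$.

For any random variable $M$,
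$$\sum_{i=1}^n\big[H(Z_i|M,Z^{i-1},A_{i+1}^n)-H(A_i|M,Z^{i-1},A_{i+1}^n)\big]=H(Z^n|M)-H(A^n|M),\tag{5}$$
because the $i$th term is $H(Z^i,A_{i+1}^n|M)-H(Z^{i-1},A_i^n|M)$. Subtracting (5) for $M=(T,W)$ from (5) for $M=T$ gives
$$nJ=I(W;Z^n|T)-I(W;A^n|T).\tag{6}$$
Also $nH(A)=H(A^n)$ and $nH(Z)\ge H(Z^n)$, so (5) for $M=T$ gives
$$n\Delta\ge I(T;Z^n)-I(T;A^n).\tag{7}$$
Equality holds in (7) for a source, where $Z^n$ is i.i.d.

### A. Proof for Theorem 1

The message is independent of $(T,A^n)$. Thus (6) and Fano's inequality give
$$nJ\ge(1-P_e)\log L-1.$$
By memorylessness, $Y$ has the channel law given all the other single letters. It remains to check the rest of the factorization and the link constraint, and then to let $n\to\infty$.

*Case 1.* The triple $(W,V_i,X_i)$ is generated from $S_{1,i}$ and from randomness independent of $(S_{1,i},S_{2,i})$. Hence $(U,V,X)-S_1-S_2$, and the law is admissible. By (2) and (7),
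$$n\rho=-n\Delta\le I(T;A^n)\le nR'.$$

*Cases 2 and $2_C$.* Put $F_i=(T,S_2^{i-1},A_i^n)$. Given $(S_2^n,S_{1,i}^n)$, the triple $(W,S_1^{i-1},Y^{i-1})$ is generated as follows: draw $W$, draw $S_1^{i-1}$ from $S_2^{i-1}$, and run the encoder and the channel for $i-1$ steps. This uses only $F_i$, so
$$(W,S_1^{i-1},Y^{i-1})-F_i-(S_{1,i},S_{2,i}).\tag{8}$$
Now $(V_i,A_i)=(F_i,Y^{i-1})$, and $X_i$ is a function of $(W,S_1^i,F_i)$. Therefore (8) yields
$$U-(V,A)-(S_1,S_2),\qquad X-(U,V,S_1)-S_2.$$
Moreover,
$$\begin{aligned}
nI(V;S_2|A)&=H(S_2^n|A^n)-\sum_iH(S_{2,i}|F_i,Y^{i-1})\\
&\overset{(a)}=H(S_2^n|A^n)-\sum_iH(S_{2,i}|F_i,A^{i-1})\\
&=I(T;S_2^n|A^n)\le nR',
\end{aligned}$$
where (a) holds because, by (8), both conditional entropies equal $H(S_{2,i}|F_i)$.

In Case $2_C$, the variable $V_i$ is generated from $S_{2,i}$ and from randomness independent of $(S_{1,i},S_{2,i})$. So $V-S_2-S_1$ also holds, the law is admissible, and $\rho=I(V;S_2)\le R'$.

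In Case 2, we have shown that the law is feasible for $C_2^{ub1}$. Merging its auxiliaries gives a law feasible for $C_2^{ub2}$, with objective $J+\Delta$. Since $T$ is a function of $Z^n$, (7) gives
$$n\Delta\ge H(T)-I(T;A^n)\ge0.$$
Thus $J$ is at most both upper bounds. ∎

### B. Proof for Theorem 2

By (6), $J\le R$. The variable $V_i$ is a function of the described state at time $i$ and of letters at other times, so $V-S-(X,S_1,S_2)$. Hence $\rho=\pm\Delta$ as in (2), and equality in (7) gives $n|\rho|\le H(T)\le nR'$. For admissibility it remains to show
$$W-(V_i,Z_i)-S_{2,i},\qquad \hat X_i-(W,V_i,S_{2,i})-Z_i.\tag{9}$$

*Cases 1 and 2.* We use the rectangle property familiar from two-way coding [7]. Given $(Z^j,S_{2,j+1}^n)$, the sequences $Z^n$ and $S_2^n$ are independent. Each event $\{T=t\}$ or $\{T=t,W=w\}$ is the intersection of a condition on $Z^n$ and a condition on $S_2^n$. Conditioning on such an event preserves the independence. Taking $j=i$ and conditioning on $T$ gives the first chain in (9). Taking $j=i-1$ and conditioning on $(T,W)$ gives the second.

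*Case $1_C$.* Here $(T,W)$ is a function of $Z^n$. The first chain follows from $Z^n-Z_i-S_{2,i}$. The second follows from $S_2^{i-1}-Z^{i-1}-(Z^n,S_{2,i})$, since $\hat X_i$ is a function of $(W,T,S_2^i)$.

A code with distortion at most $D+\epsilon$ thus gives an admissible law with $J\le R$, $\rho\le R'$ and $\mathbb E\,d\le D+\epsilon$. Bound the alphabets by Lemma 1 and take a limit point as $\epsilon\to0$. ∎

## Appendix C. Proof of Lemma 1

We use Carathéodory's theorem: a convex combination of points in a $k$-dimensional affine space is a convex combination of at most $k+1$ of them.

For each $v$, reweight $p(u|v)$ onto at most $m+1$ values so as to preserve $p_{\Omega|V=v}$ and $H(A|U,V=v)-H(Z|U,V=v)$. This preserves the law of $(\Omega,V)$ and the value of $J$.

Both $J$ and the left side of the link constraint are averages over $v$, up to constants determined by $p_\Omega$. Reweight $p(v)$ onto at most $m+2$ values so as to preserve $p_\Omega$ and these two averages.

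The first step multiplies the joint law by a function of $(u,v)$, which we absorb into the conditional law of $U$. The second multiplies it by a function of $v$, which we absorb into the conditional law of $V$. These laws remain normalized because the respective marginals of $(\Omega,V)$ and $\Omega$ are unchanged. Hence the factorization is preserved. ∎

## Appendix D. Proof of Theorem 3

We use the minimax theorem [17]: if $\Phi$ is continuous, convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then $\min\sup\Phi=\sup\min\Phi$.

Let $y$ range over the convex set defined by $\sum_xe^{y_{x,s,\theta}}\le1$ for all $s,\theta$. Put
$$\Phi(q;y,\gamma)=\mathbb E_q\big[y_{X,S,\Theta}-\log p(X|S)+\gamma\,d(X,\Theta(S))\big]-\gamma D.$$
This is affine in $q$ and affine in $(y,\gamma)$. Gibbs' inequality gives $\sup_y\mathbb E_q\,y_{X,S,\Theta}=-H(X|S,\Theta)$. Therefore $\sup_y\Phi$ is the Lagrangian $I(\Theta;X|S)+\gamma(\mathbb E\,d-D)$, and $R_{WZ}(D)=\min_q\sup_{y,\gamma\ge0}\Phi$. On the other hand,
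$$\min_q\Phi=\sum_xp(x)\min_\theta\sum_sp(s|x)\big[y_{x,s,\theta}-\log p(x|s)+\gamma d(x,\theta(s))\big]-\gamma D,$$
and the inner minimum is the largest $\alpha_x$ allowed by the constraints. Exchanging $\min_q$ with $\sup_{y,\gamma}$ proves the first assertion. Exchanging it with $\sup_y$ for fixed $\gamma$ proves the second. ∎

## References

[1] A. Shirazi, U. Basher and H. Permuter, "Channel coding and source coding with increased partial side information," arXiv:1304.3280, 2013. Journal version: *Entropy*, vol. 19, no. 9, art. 467, 2017. Theorem numbers refer to the arXiv version.

[2] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, vol. 2, pp. 289–293, 1958.

[3] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[4] Y. Steinberg, "Coding for channels with rate-limited side information at the decoder, with applications," *IEEE Trans. Inf. Theory*, vol. 54, pp. 4283–4295, 2008.

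[5] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, pp. 1–10, 1976.

[6] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 52, pp. 5218–5239, 2006.

[7] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, pp. 735–740, 1985.

[8] T. M. Cover and M. Chiang, "Duality between channel capacity and rate distortion with two-sided state information," *IEEE Trans. Inf. Theory*, vol. 48, pp. 1629–1638, 2002.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616.

[10] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

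[11] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632.

[12] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021.

[13] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696.

[14] G. Kramer, "Teaching IT: An identity for the Gelfand-Pinsker converse," *IEEE Inf. Theory Soc. Newsletter*, 2011.

[15] F. M. J. Willems, "Computation of the Wyner-Ziv rate-distortion function," research report, 1983.

[16] M. Chiang and S. Boyd, "Geometric programming duals of channel capacity and rate distortion," *IEEE Trans. Inf. Theory*, vol. 50, pp. 245–258, 2004.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
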